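# An optimal separation between the multi-walker chain and nonnegative single-walker diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** The multi-walker chain (MWC) of Bian, Ni, Cheng and Zhang finds local communities more accurately than single-walker methods in experiments. We determine how large this advantage can be. We construct simple regular graphs with a cluster of volume $k$ and conductance $\Theta(\varphi)$ that MWC recovers exactly from every query node in it. On the same graphs, every sweep set of every nonnegative single-walker diffusion, started at any node, has $F$-score at most $1/M$. Those of volume at most $Mk$ have conductance $\Omega(\min\{1,\sqrt{\varphi\log k/\log M}\})$. Here $M\ge5$, $\varphi\le1/400$, and $k$ is at least a fixed power of $M/\varphi$. The bound matches the random walk guarantee of Kwok and Lau. Hence the separation is optimal up to a constant, and their analysis is tight in this range. The result uses the top-$\ell$ influence rule, with $\ell$ between $2$ and $M$ times the cluster size, and walk parameter $0.8\le\alpha\le1-1/M$. A weighted variant with a smaller $\ell$ covers every $0<\alpha\le1-1/M$, including the default $0.6$.

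**Keywords** Local community detection · Multi-walker chain · Graph diffusion · Conductance · Lower bound

## 1 Introduction

A standard way to find the community of a query node is to run a random walk, rank the nodes by probability, and return a prefix of low conductance. Random walk with restart (RWR), the heat kernel and the lazy walk differ only in the distribution of the walk's length.

Bian et al. [4] replace the single walker by a group. In their multi-walker chain, each walker restarts at the nodes that the other walkers currently rank highest. They report $F$-scores 6–38% above the best competing method. Their theorems concern convergence and approximation error, and leave two questions about accuracy. Could a single walker with a better length distribution, or a better starting node, always do as well? If not, how much can the group gain?

We answer both questions. For a cluster of volume $k$ and conductance $\varphi$, allow outputs of volume up to $Mk$, and put

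$$\Phi=\min\Big\{1,\sqrt{\varphi\ln k/\ln M}\Big\}.$$

A single walker with a suitable starting node attains conductance $O(\Phi)$ [9]. For $k$ at least a fixed power of $M/\varphi$, we construct networks on which no length distribution and no starting node does better than $\Omega(\Phi)$. On these networks MWC, with the top-$\ell$ rule and parameters in the ranges of Theorems 3 and 4, returns the cluster itself. This holds for any number $K\ge2$ of walkers, any query in the cluster, and any way of breaking ties.

For example, fix a large $M$ and take $\varphi=\Theta(1/\log k)$. MWC has $F$-score $1$ and conductance tending to zero. Within the same size limit, every single-walker sweep set has $F$-score at most $1/M$ and conductance bounded away from zero.

The cluster lies between two much larger communities and leaks into them unequally. By the time a single walker reaches most of the cluster, one of those communities already outranks it. MWC resets the weight of every influential node to $1/\ell$, so the leaks do not compound. Influential nodes in the large communities are too thinly spread to reinforce each other. Those in the cluster recruit their neighbors until the cluster is covered.

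## 2 Related work

**Guarantees for a single walker** PageRank–Nibble finds a set of conductance $O(\sqrt{\varphi\log k})$ [2]. Kwok and Lau [9] and Oveis Gharan and Trevisan [12] obtain conductance $O(\sqrt{\varphi/\varepsilon})$ with volume $O(k^{1+\varepsilon})$. This is the bound $O(\Phi)$ with $M=k^\varepsilon$. Kwok and Lau note that they know no example showing their analysis to be tight.

**Limits of a single walker** Zhu et al. [15] show that their PageRank analysis for well-connected clusters is tight. Their example also uses outside nodes that outrank the far end of the cluster. Chan et al. [6] use the symmetry of a noisy hypercube to show that random walks and evolving sets can miss small sets of low conductance. These are the closest lower bounds we know. To our knowledge, neither gives the matching dependence on $\varphi$, $k$ and $M$. Wang et al. [14] give an example on which a flow-based diffusion outperforms spectral diffusions.

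**Walkers with feedback** Later models with memory [3] or several networks [11] come with convergence analyses and experiments. We know of no earlier proof that MWC can be more accurate than all nonnegative diffusions. Our growth argument borrows the viewpoint of threshold dynamics, which alternates diffusion with thresholding [13]. Subdividing an expander to slow a walk is folklore, and our removal of edge weights uses random Cayley graphs, as in [1].

## 3 Single walkers and the multi-walker chain

### 3.1 Preliminaries

Let $P$ be the transition matrix of a connected undirected graph. The volume $\mathrm{vol}(U)$ is the total weighted degree of $U$. For a set with at most half the total volume, the conductance $\mathrm{cond}(U)$ is the weight of the edges leaving $U$ divided by $\mathrm{vol}(U)$. The conductance used in [4] equals $2\,\mathrm{cond}/(1-\mathrm{cond})$, so it orders these sets in the same way. The $F$-score of $U$ for a target $S$ is $2|U\cap S|/(|U|+|S|)$. We write $e_q$ for the unit vector at $q$ and $\|\cdot\|$ for the Euclidean or operator norm.

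**Definition 1** A *single-walker diffusion* from a starting distribution $s$ is a vector

$$x=\sum_{t\ge0}\mu_t(P^\top)^ts,\qquad \mu_t\ge0,\quad\sum_t\mu_t=1.$$

Rank the nodes with $x(a)>0$ in decreasing order of $x(a)$ or of $x(a)/\deg(a)$, breaking ties arbitrarily. A *sweep set* is a nonempty prefix of such a ranking.

This covers RWR, the heat kernel [8], and lazy walks of any length. The coefficients may be chosen with full knowledge of the graph and the target.

### 3.2 The chain with the top-$\ell$ rule

We follow Algorithm 1 of [4]. Each of $K\ge2$ walkers starts with $x_i^{(0)}=e_q$ and influential set $\{q\}$. In group iteration $\tau\ge1$, the walkers update in turn:

$$x_i^{(\tau)}=\alpha P^\top x_i^{(\tau-1)}+(1-\alpha)v_i^{(\tau)}.\tag{1}$$

Here $v_i^{(\tau)}$ averages the uniform distributions on the current influential sets of the other walkers. Walker $i$ then takes exactly $\ell$ nodes with the largest entries of $x_i^{(\tau)}$ as its new influential set, breaking ties arbitrarily. This is the top-percentage rule of [4, Sect. 3.3], written as a count.

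The mean-score vector averages the $x_i^{(\tau)}$ over the walkers and over one iteration or one period. MWC ranks the nodes by mean-score and returns the prefix of least conductance among those with at most $L$ nodes.

**Definition 2** MWC *separates $S$ from iteration $\tau_0$* if, for all $i$ and all $\tau\ge\tau_0$, every entry of $x_i^{(\tau)}$ in $S$ exceeds every entry outside $S$.

### 3.3 What a single walker guarantees

**Proposition 1** (Kwok and Lau [9]) *Let a simple graph contain a set $S$ of volume $k$ and conductance at most $\varphi\le1/400$. Suppose $5\le M\le k$ and $Mk\le\mathrm{vol}(V)/2$. Then a lazy walk from some node of $S$ has a sweep set of volume at most $Mk$ and conductance $O(\Phi)$.*

Indeed, if all these sweep sets have conductance at least $\psi$, then Theorems 2.2 and 2.3 of [9] give

$$(1-\varphi/2)^t\le1/M+\sqrt k\,(1-\psi^2/8)^t\qquad\text{for all }t.$$

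Nodes of score zero play no role there, since the Lovász–Simonovits curve is flat beyond the support. At $t=\lceil\ln M/(2\varphi)\rceil$ the left side is at least $M^{-1/2}$. Therefore $\psi^2\le16\varphi\ln(2\sqrt{Mk})/\ln M$.

## 4 The networks

Fix integers $M\ge5$ and $1/\varphi\ge400$, and an even integer $n\ge(M/\varphi)^C$. Here $C\ge10$ is a sufficiently large absolute constant. In particular $n>10^{33}$. All implied constants below are absolute.

### 4.1 The skeleton

Take a simple cubic graph on $n$ vertices in which every set $Y$ of at most $n/2$ vertices has at least $c_0|Y|$ boundary edges. Such graphs exist for an absolute constant $0<c_0\le1$ [5]. Let $R$ be the least odd integer with

$$R\ge101,\qquad R^2\ge\frac{243\ln M}{\varphi\ln n}.\tag{2}$$

Replace each edge by a path of $R$ edges, and call the result $H$. Its original vertices are the *branch vertices*. Its size $h=n(3R-1)/2$ is even and at least $nR$. The walk $P_H$ crosses each incident edge with probability $1/3$ and otherwise stays in place.

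Add two sets of states $D_+$ and $D_-$, of sizes $D=20M^2h$ and $D+h/2$. Since $R\le1/\varphi$, the total number of states satisfies

$$2D\le n_0\le41M^2h\le n^2.$$

Let $\sigma$ equal $1/2$ on $H$ and $\pm1$ on $D_\pm$, so that its entries sum to zero. Let $B$ be block diagonal, equal to $P_H$ on $H$ and to the uniform transition matrix on each of $D_\pm$. The *skeleton* is the symmetric stochastic matrix

$$P_0=(1-\varphi)B+\varphi Q,\qquad Q(u,v)=\frac{1+\sigma(u)\sigma(v)}{n_0}.$$

All its entries are at most $1/2$, and

$$P_0(u,w)\le1/D\qquad\text{whenever }w\notin H.\tag{3}$$

### 4.2 A simple regular network

Choose $b\in[n^{15},2n^{15}]$ divisible by $24n_0|D_+||D_-|/\varphi$. Every $bP_0(u,v)$ is then an even integer. Replace each state $u$ by a *cloud* $\{u\}\times\mathbb Z_b$, and put $\Pi((u,i),(v,j))=P_0(u,v)/b$.

**Lemma 1** *There is a simple, connected, non-bipartite $b$-regular graph $G$ on these nodes with transition matrix $P=\Pi+N$. The matrix $N$ is symmetric, annihilates vectors that are constant on clouds, and has $\|N\|\le\eta:=n^{-3}$.*

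**Proof** See Appendix A.1. □

### 4.3 A network with hubs

Start instead from the weighted graph, with loops, whose weight matrix is $b\Pi$. In each cloud over $H$, merge $\omega=n_0/\varphi$ nodes into one *hub*, adding their weights. Call this graph $G'$, and call its other nodes *light*. From any node over $u$, the walk moves to a given light node over $v$ with probability $P_0(u,v)/b$. It moves to the hub over $v$ with $\omega$ times that probability.

In both networks, the target $S$ consists of the nodes over $H$. Its volume $k=hb^2$ lies between $n$ and $n^{33}$, so $1/R=\Theta(\Phi)$. Every set of at most $M|S|$ nodes has volume at most $Mk$.

**Theorem 1** *In $G$ and in $G'$, we have $\varphi/2\le\mathrm{cond}(S)\le\varphi$. Among nonempty sets of volume at most $Mk$, the set $S$ is the unique minimizer of conductance. Every such set $U$ with $\mathrm{vol}(U\cap S)\le k/2$ has conductance $\Omega(\Phi)$.*

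**Proof** See Appendix A.2. □

## 5 The separation

### 5.1 Every single-walker diffusion misses the cluster

**Theorem 2** *In $G$ or $G'$, start a single-walker diffusion at any one node, or from any distribution on at most $M$ nodes of $S$. Every sweep set has $F$-score at most $1/M$. Every sweep set of volume at most $Mk$ has conductance $\Omega(\Phi)$.*

**Proof** See Appendix A.3. □

Intuitively, a walker from $S$ needs order $R^2\ln n$ steps to reach most of the cluster. By the choice of $R$, this is at least the time, of order $\ln M/\varphi$, after which $D_+$ outranks most of it.

### 5.2 The multi-walker chain recovers it

**Theorem 3** *In $G$, let $q\in S$, $K\ge2$, $0.8\le\alpha\le1-1/M$ and $2|S|\le\ell\le M|S|$. Then MWC separates $S$ from an iteration $\tau_0=O(\Phi^{-1}\log k)$.*

**Proof** See Appendix A.4. □

Since $G$ is regular and unweighted, degrees and edge weights give the walkers no help. Hubs allow smaller values of $\alpha$ and a constant number of iterations.

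**Theorem 4** *In $G'$, let $q\in S$, $K\ge2$, $0<\alpha\le1-1/M$ and $2h\le\ell\le Mh$. Then MWC separates $S$ from iteration $\tau_0=3$.*

**Proof** See Appendix A.5. □

Theorem 4 includes the defaults of [4], which are five walkers, $\alpha=0.6$ and a limit of twenty iterations.

**Corollary 1** *Under the assumptions of Theorem 3 or 4, let $|S|\le L\le M|S|$, and compute the mean-score from iterations $\tau\ge\tau_0$. Then MWC returns $S$ for every query in $S$. Every sweep set of volume at most $Mk$ covered by Theorem 2 has conductance $\Omega(\Phi/\varphi)$ times that of the MWC output.*

**Proof** The mean-score ranks $S$ first, so $S$ is one of the prefixes examined. Apply Theorems 1 and 2. □

This factor cannot be improved on simple graphs in the range of Proposition 1. Whatever set MWC returns, that proposition applied to the returned set gives a single walker within a factor $O(\Phi/\varphi)$ of it.

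## 6 Conclusion

With the top-$\ell$ rule and suitable parameters, MWC can gain as much over nonnegative diffusions as the Kwok–Lau guarantee allows. The same networks show that this guarantee is tight for $k\ge(M/\varphi)^{O(1)}$, even when the starting node and the length distribution are chosen with hindsight.

The networks are very large and dense, and they give no worst-case guarantee for MWC. The conductance lower bound needs the volume limit, while the $F$-score bound does not. Both concern exact diffusions with nonnegative coefficients. They do not cover truncated approximations, or signed combinations of walks as used in [10].

## Appendix A

For a matrix $A$ and sets $U,U'$, write $A(U,U')=\sum_{u\in U,\,v\in U'}A(u,v)$.

### A.1 The proof of Lemma 1

For each unordered pair $\{u,v\}$, including $u=v$, choose a uniformly random set $C_{uv}\subseteq\{1,\dots,b/2-1\}$ of size $bP_0(u,v)/2\le b/4$. Join $(u,i)$ to $(v,i\pm c)$ for $c\in C_{uv}$. The graph is simple and $b$-regular.

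Each block of $N=P-\Pi$ is a symmetric circulant with zero row sums. Its remaining eigenvalues are

$$\frac2b\sum_{c\in C_{uv}}\cos(2\pi jc/b),\qquad1\le j<b.$$

The cosine sum over all of $\{1,\dots,b/2-1\}$ is $0$ or $-1$, so the random sum has mean of absolute value at most $1$. Hoeffding's inequality [7] bounds the probability of a deviation $a$, for $r$ samples without replacement from $[-1,1]$, by $2e^{-a^2/(2r)}$. For $a=\sqrt{b\ln b}$ this is at most $2b^{-2}$.

By a union bound over $j$, each $C_{uv}$ can be chosen so that its block has norm at most $2(1+\sqrt{b\ln b})/b\le b^{-1/3}$. Then $\|N\|\le n_0b^{-1/3}\le\eta$. Finally, $P_0$ is irreducible and aperiodic and $\|N\|<1$, so $G$ is connected and non-bipartite. □

Since $\Pi N=N\Pi=0$ and $\Pi e_a\perp Ne_a$, we also have

$$P^t=\Pi^t+N^t\quad(t\ge1),\qquad\|Ne_a\|\le\|Pe_a\|=b^{-1/2}.\tag{4}$$

### A.2 The proof of Theorem 1

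**Lemma 2** *If $f:H\to[0,1]$ has mean $p$, then*

$$\sum_{u,v}P_H(u,v)f(u)(1-f(v))\ge\frac{c_0}{24R}(h-1)p(1-p).$$

**Proof** Let $W\subseteq H$ have $e$ boundary edges, and let $Y$ be its set of branch vertices. After complementing if necessary, $|Y|\le n/2$, so $e\ge c_0|Y|$. Each vertex of $W$ lies on a subdivided edge that has an end in $Y$ or contains a boundary edge. Hence $|W|\le(R+1)(3|Y|+e)\le8Re/c_0$. For every $W$, it follows that

$$P_H(W,H\setminus W)=\frac e3\ge\frac{c_0}{24Rh}|W||H\setminus W|.$$

Now put each $u$ in $W$ independently with probability $f(u)$. The expectation of the left side is at most the sum in the lemma. By concavity,

$$\mathbb E\,|W||H\setminus W|=h^2p(1-p)-\sum_uf(u)(1-f(u))\ge h(h-1)p(1-p).\qquad□$$

**Proof of Theorem 1** Undoing the merges in $G'$ preserves cuts and volumes and gives the case $N=0$. It is therefore enough to treat $P=\Pi+N$ and sets with $|U|\le Mhb$.

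Every node of $S$ leaves $S$ with probability $\varphi_S=\varphi(1-5h/(4n_0))\in[\varphi/2,\varphi]$. Put $U_1=U\cap S$, $U_2=U\setminus S$ and $p=|U_1|/(hb)$. Since $N1_S=0$,

$$|N(U_1,S\setminus U_1)|\le\eta\|1_{U_1}-p1_S\|^2=\eta(1-p)|U_1|.$$

Apply Lemma 2 to the fractions of the clouds that lie in $U_1$. For large $n$ this gives

$$P(U_1,S\setminus U_1)\ge\frac{c_0}{50R}(1-p)|U_1|.$$

By (3), $P(U_1,U_2)\le(h/D)|U_2|$ and $P(U_2,U_2)\le(Mh/D+\eta)|U_2|$. Consequently,

$$\begin{aligned}|U|\,\mathrm{cond}(U)&=\varphi_S|U_1|+P(U_1,S\setminus U_1)+|U_2|-2P(U_1,U_2)-P(U_2,U_2)\\&\ge\Big(\varphi_S+\frac{c_0(1-p)}{50R}\Big)|U_1|+\frac{|U_2|}2.\end{aligned}$$

Thus $\mathrm{cond}(U)>\varphi_S$ unless $U=S$. If $p\le1/2$, then $\mathrm{cond}(U)\ge c_0/(100R)=\Omega(\Phi)$. □

### A.3 The proof of Theorem 2

Put $t_0=27\ln M/\varphi$. By (2), $t_0\le R^2\ln n/9$. We first show that the walk on $H$ sees little of $H$ by this time.

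**Lemma 3** *For each $u\in H$ there is a set of at most $hn^{-1/3}$ vertices that the walk $P_H$ from $u$ leaves by time $t_0$ with probability at most $8/n$.*

**Proof** Let $j=\lfloor\frac12\log_2n\rfloor$, and take the ball of radius $(j+1)R$ around $u$. Counting non-backtracking paths shows that each sphere in this ball has at most $3\cdot2^{j+1}\le6\sqrt n$ vertices. The ball therefore has at most $6\sqrt n(j+2)R\le hn^{-1/3}$ vertices.

To leave it, the walk must complete at least $j$ crossings from one branch vertex to a different one. During a crossing, let $d_t$ be the distance from the initial branch vertex. It moves from $0$ to $1$, and otherwise changes by $-1$, $0$ or $1$ with equal probabilities.

With $\lambda=\cosh(3/R)\le e^{9/(2R^2)}$, the process $\lambda^{-t}\cosh(3d_t/R)$ is a supermartingale. The duration $\theta$ of a crossing thus satisfies $\mathbb E\lambda^{-\theta}\le1/\cosh3<1/8$. By the strong Markov property and Markov's inequality, $j$ crossings finish by time $t_0$ with probability at most

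$$\lambda^{t_0}8^{-j}\le\sqrt n\cdot8n^{-3/2}=8/n.\qquad□$$

Next we compute the skeleton walk. The matrix $B$ fixes $\mathbf1$ and $\sigma$, so $BQ=QB=Q$. For $j\ge1$ we have $Q^j=(\mathbf1\mathbf1^\top+\gamma^{j-1}\sigma\sigma^\top)/n_0$, where $\gamma=\|\sigma\|^2/n_0\in[1/2,1]$. For a distribution $s$, the binomial theorem gives

$$P_0^ts=(1-\varphi)^tB^ts+a_t\mathbf1+4g_t\langle s,\sigma\rangle\sigma,\tag{5}$$

where $a_t=(1-(1-\varphi)^t)/n_0$ and

$$g_t=\frac1{4n_0}\sum_{j=1}^t\binom tj\varphi^j(1-\varphi)^{t-j}\gamma^{j-1}\ge\frac{(1-\varphi)^t\big((1+\varphi/2)^t-1\big)}{4n_0}.\tag{6}$$

**Lemma 4** *Let $s$ be a point mass, or a distribution on at most $M$ states of $H$. Let $(\mu_t)_{t\ge1}$ be nonnegative, summable and not all zero. Put $z=\sum_t\mu_tP_0^ts$ and $\Gamma=\sum_t\mu_tg_t>0$. There is a number $\zeta$ such that*

* *$z\ge\zeta+\Gamma$ on all of $D_+$ or on all of $D_-$;*
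* *$z\le\zeta+\Gamma/2$ on all but $h/(6M)$ states of $H$.*

**Proof** Take $\zeta=\sum_t\mu_t(a_t+2g_t\langle s,\sigma\rangle)$. Either $\langle s,\sigma\rangle\ge1/2$ or $\langle s,\sigma\rangle=-1$. Equation (5) gives the first claim for $D_+$ or $D_-$, respectively.

On $H$ we have $z-\zeta=\sum_t\mu_t(1-\varphi)^tB^ts$. This vanishes if the start is outside $H$. Otherwise, call a state of $H$ *near* if it lies in the set of Lemma 3 for some starting state, and *far* if not. There are at most $Mhn^{-1/3}\le h/(20M)$ near states.

Let $p_t$ be the mass of $P_H^ts$ on far states. For every $t\ge1$,

$$p_t\le\frac{(1+\varphi/2)^t-1}{3280M^3}.$$

For $t\le t_0$, the right side is at least $\varphi/(6560M^3)\ge8/n$. For $t>t_0$, it exceeds $1$, because $(1+\varphi/2)^t\ge e^{\varphi t/3}\ge M^9$.

By (6) and $n_0\le41M^2h$, we obtain $(1-\varphi)^tp_t\le hg_t/(20M)$. So the nonnegative values $z-\zeta$ sum to at most $h\Gamma/(20M)$ over the far states. At most $h/(10M)$ of them exceed $\Gamma/2$. Adding the near states proves the second claim. □

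**Proof of Theorem 2** We show that every sweep set $U$ satisfies one of the following:

(a) $\mathrm{vol}(U\cap S)\le k/(4M)$;

(b) $U$ contains at least $(D-1)b$ nodes outside $S$.

*The graph $G$.* The terms with $t\le1$ are supported on at most $M(b+1)$ nodes. If there are no other terms, (a) holds. Otherwise, apply Lemma 4 to the terms with $t\ge2$ and the projection of $s$ to the skeleton. By (4), these terms contribute $z(u)/b+\xi(a)$ at a node $a$ over $u$, where $\xi=\sum_{t\ge2}\mu_tN^ts$.

For $t\ge2$, inequality (6) gives $g_t\ge2^{-t}\varphi/(4n_0)$. Hence

$$\eta^{t-1}\le4\eta2^{-t}\le16\eta n_0g_t/\varphi\le g_t/4.$$

By (4), $\|\xi\|\le\Gamma/(4\sqrt b)$. Thus at most $b$ nodes have $|\xi(a)|\ge\Gamma/(4b)$. Call them *noisy*.

Call a node of $S$ *exceptional* if it is noisy, lies in the support of the terms with $t\le1$, or lies over a state excluded by Lemma 4. The number of exceptional nodes is at most

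$$b+M(b+1)+hb/(6M)\le hb/(4M).$$

Every other node of $S$ scores below $(\zeta+3\Gamma/4)/b$. At least $(D-1)b$ nodes outside $S$ score above this value. Therefore (a) or (b) holds.

*The graph $G'$.* The terms with $t\ge1$ contribute exactly $z(u)/b$ at each light node over $u$. If there are none, $U$ consists of starting nodes and (a) holds. Otherwise, call the hubs, the starting nodes and the clouds excluded by Lemma 4 exceptional. Since $h\omega\le b$, their volume in $S$ is at most $k/(4M)$. Light nodes have equal degrees, so in either ranking at least $Db$ outside nodes precede every other node of $S$. Again (a) or (b) holds.

In both graphs $hb/2\le|S|\le hb$. In case (a), $|U\cap S|\le hb/(4M)$, so the $F$-score is at most $1/M$. If also $\mathrm{vol}(U)\le Mk$, Theorem 1 gives the conductance bound. In case (b), $|U|>2Mhb$, so the $F$-score is at most $1/M$ and $\mathrm{vol}(U)>Mk$. □

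### A.4 The proof of Theorem 3

Put $\beta=63/79\le\alpha(1-\varphi)$ and $\mathcal G=\sum_{j=0}^{29}\beta^jP_H^j$. The next lemma drives the growth of the influential sets.

**Lemma 5** *For every $u\in H$, $\mathcal G(u,u)>1.1$. For every shortest path $u_0,\dots,u_5$ in $H$, $\sum_{r=1}^5\mathcal G(u_0,u_r)>1.1$.*

**Proof** The first claim follows from $P_H^2(u,u)=1/3$ and $1+\beta^2/3>1.2$.

A ball of radius $30$ in $H$ contains at most one branch vertex. We may therefore compute on three infinite rays joined at a center $o$, with the same transition rule. Let $\mathcal G_\infty$ be the untruncated sum on this graph. It is symmetric.

Let $\rho=\mathbb E\beta^\theta$, where $\theta$ is the time needed to get one step closer to $o$. Then $\rho<1$ and $\rho=(\beta/3)(1+\rho+\rho^2)$, so $\rho=3/7$. The corresponding expectation for the first return to $o$ is $\beta\rho$. For the first return to any other vertex it is at least $(\beta/3)(1+\rho)\ge\beta\rho$. Thus

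$$\mathcal G_\infty(v,v)\ge\frac1{1-\beta\rho}=\frac{79}{52}\qquad\text{for all }v.$$

Let $u,v$ be at distance $r$. If $v$ lies between $u$ and $o$, then $\mathcal G_\infty(u,v)=\rho^r\mathcal G_\infty(v,v)$, and the reverse case follows by symmetry. If they lie on different rays, then $\mathcal G_\infty(u,v)=\rho^r\mathcal G_\infty(o,o)$. Subtracting the terms with $j\ge30$ gives

$$\sum_{r=1}^5\mathcal G(u_0,u_r)\ge\frac{79}{52}\sum_{r=1}^5\Big(\frac37\Big)^r-\frac{\beta^{30}}{1-\beta}>1.12-0.01.\qquad□$$

**Proof of Theorem 3** Rescale by $y_i^{(\tau)}=\ell x_i^{(\tau)}/(1-\alpha)$. Note that $\ell/(1-\alpha)\le M^2hb=Db/20$.

*Step 1: scores outside $S$.* For $\tau\ge2$, all entries of $v_i^{(\tau)}$ are at most $1/\ell\le1/b$. The entries of $P$ are also at most $1/b$. Hence $x_i^{(\tau)}\le1/b$ entrywise, and $\|x_i^{(\tau)}\|\le b^{-1/2}$.

For $w\notin S$ and $\tau\ge3$, equations (1) and (3) give

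$$y_i^{(\tau)}(w)\le1+\frac1{20}+\frac{Db}{20}\big|(Nx_i^{(\tau-1)})(w)\big|.$$

Since $\|Nx_i^{(\tau-1)}\|^2\le\eta^2/b$, the right side exceeds $1.1$ at no more than $\eta^2D^2b\le b$ nodes. In total, at most $|S|+b\le\ell$ nodes have rescaled score above $1.1$. Therefore, however ties are broken,

$$\text{for }\tau\ge3,\text{ walker }i\text{ selects every node }a\text{ with }y_i^{(\tau)}(a)>1.1.\tag{7}$$

For $\tau\ge4$, expand (1) twice. Each of the two restart terms contributes at most $1$ to $y_i^{(\tau)}(w)$. By (4), $|(N^2x_i^{(\tau-2)})(w)|\le\eta/b$. So for every $w\notin S$,

$$y_i^{(\tau)}(w)\le2+\frac{Db}{20}\Big(\frac1{Db}+\frac\eta b\Big)\le2.1.\tag{8}$$

*Step 2: the first clouds.* Say that a state of $H$ is *held* in an iteration if every walker selects its whole cloud in that iteration. Let $q$ lie over $u_q$, and let $u$ be within distance $5$ of $u_q$.

Every vertex of $H$ allows waiting or has a neighbor that does. Thus $P_H^\tau(u_q,u)\ge3^{-\tau}$ for $\tau\ge7$. For $7\le\tau\le36$ and any node $a$ over $u$, equation (4) gives

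$$P^\tau(q,a)\ge(4^{-\tau}-\eta)/b\ge4^{-\tau}/(2b).$$

Hence $y_i^{(\tau)}(a)\ge\ell\alpha^\tau P^\tau(q,a)\ge h5^{-36}>1.1$. By (7), the ball of radius $5$ around $u_q$ is held in iterations $7,\dots,36$.

*Step 3: held clouds stay held.* Suppose $W\subseteq H$ is held in iterations $\tau-30,\dots,\tau-1$. Suppose also that the walkers before $i$ select its clouds in iteration $\tau$. Then $v_i^{(\tau-j)}\ge1/\ell$ on these clouds for $0\le j\le29$.

On vectors constant on clouds, $P$ acts as $P_0$, and $P_0\ge(1-\varphi)P_H$ on $H$. Expanding (1) thirty times yields

$$y_i^{(\tau)}(a)\ge\mathcal G(u,W)\qquad\text{for every }u\in H\text{ and every }a\text{ over }u.\tag{9}$$

By Lemma 5 and (7), walker $i$ also selects the clouds of $W$. Induction over the updates shows that $W$ is held forever, and that (9) holds for all walkers from iteration $\tau$ on.

*Step 4: growth.* Suppose the ball $W$ of radius $r\ge5$ around $u_q$ is held from iteration $\tau$ on. Let $u$ be at distance $r+1$ from $u_q$. The next five vertices on a shortest path from $u$ to $u_q$ lie in $W$. By (9), Lemma 5 and (7), the state $u$ is held from iteration $\tau+30$ on.

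Thus all of $H$ is held from iteration $7+30\,\mathrm{diam}(H)$. Thirty iterations later, (9) gives $y_i^{(\tau)}\ge1+\beta+\beta^2>2.4$ throughout $S$. Together with (8), this separates $S$. A cubic expander has diameter $O(\log n)$, so

$$\tau_0=37+30\,\mathrm{diam}(H)=O(R\log n)=O(\Phi^{-1}\log k).\qquad□$$

### A.5 The proof of Theorem 4

In iteration $1$, every walker has the same walk term $\alpha P^\top e_q$. Its entries are

* at least $\alpha\omega\varphi/(n_0b)=\alpha/b$ at every hub;
* at most $\alpha/(2b)$ at every light node;
* at least $\alpha/(4b)$ at the $b-\omega\ge\ell$ light nodes of a cloud adjacent in $H$ to that of $q$;
* at most $\alpha/(Db)$ outside $S$.

The first walker also has restart mass $1-\alpha\ge1/M$ at $q$. Its influential set $A$ therefore contains $q$ and all $h$ hubs, and lies inside $S$.

We claim that every later update selects $A$ as well. Suppose all earlier updates did. Nodes outside $A$ are light and receive no restart mass, so they score at most $\alpha/(2b)$. The node $q$ scores at least $(1-\alpha)/\ell\ge1/(M^2h)>1/b$. In iteration $1$, each other node of $A$ has a walk term at least that of any node outside $A$, and also has positive restart mass. In later iterations, every node of $A$ scores at least $(1-\alpha)/\ell>1/b$. This proves the claim.

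From iteration $2$ on, every walker thus has mass at least $(1-\alpha)/\ell$ at every hub. For $v\in H$ we have $\sum_{u\in H}P_0(u,v)\ge1-\varphi$. So for $\tau\ge3$, $a\in S$ and $w\notin S$,

$$x_i^{(\tau)}(a)\ge\frac{\alpha(1-\varphi)(1-\alpha)}{\ell b}\ge\frac{\alpha(1-\varphi)}{M^2hb}>\frac\alpha{Db}\ge x_i^{(\tau)}(w).\qquad□$$
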